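\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}

\title{What Must Be Predicted for Exact Scheduling:\\ Useful Predictions Are List-Decodable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact scheduling with a noisy prediction of an optimal schedule. Earlier work examines particular encodings and particular kinds of noise. We allow the prediction to be an arbitrary adversarial or random function of the schedule. Under complexity assumptions, we prove that every prediction from which the makespan or the total weighted completion time can be minimized efficiently on $m$ identical machines determines the assignment of the $n$ jobs up to $m\cdot\polylog n$ bits. Moreover, the remaining candidates can be listed without seeing the instance. The bound is tight up to the polylogarithmic factor, and for fixed $m$ it characterizes the predictions that allow recovery in quasi-polynomial time. With release times, and for the class of monotone objectives on any number of machines, a prediction is useful exactly when it lists the states of the natural dynamic program. For general partitioning objectives and fixed $m$, we obtain a characterization of polynomial time.

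We also show that, for random noise, neither the cryptographic nature of our assumption nor the quasi-polynomial loss can be avoided. In particular, two-machine makespan is solvable in polynomial time when the machines of $\Theta(\log n\log\log n)$ random jobs are unknown, although superpolynomially many candidates remain.
\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives, along with its input, a prediction that may contain errors. The area began with online problems~\cite{LV} and has since reached NP-hard offline problems, where noisy information about an optimal solution can improve approximation ratios~\cite{maxcut}. Building on noisy sorting~\cite{BM}, Bampis et al.~\cite{perm} showed that such information can even yield exact solutions of permutation problems in polynomial time.

For parallel machines, Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris~\cite{source} asked what should be predicted, and how much noise can be tolerated, if an optimal schedule is to be recovered. They proved that a predicted greedy order and a predicted partition of the jobs are both very sensitive to errors. In contrast, an \emph{order-based} prediction, which concatenates the job sequences of the machines, still allows a dynamic programming (DP) solution when each job is displaced by $O(\log n)$ positions. Hardness is also known for another error measure in scheduling~\cite{Xef}, and for several kinds of partial or corrupted NP witnesses~\cite{GHLP,FLN}.

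Each of these results fixes an encoding and a kind of noise, which leaves open whether some other choice does much better. The DP of~\cite{source} has a special form. From the prediction alone it computes a short list of job sets, and only then does it read the instance. One might expect a better algorithm to use the processing times to correct the errors, and so tolerate far more noise. In this work, we show that little can be gained in this way, whatever the encoding and the noise.

\smallskip\noindent\textbf{Our Contribution.}
We let a \emph{prediction model} be any map from schedules to strings, with adversarial noise, random noise, or both. A feature of the hidden schedule is \emph{list-decodable} if a list containing it can be computed from the prediction alone.

First, we bound the amount of noise that any model can tolerate. If a model allows $P\mid\mid C_{\max}$ or $P\mid\mid\sum w_jC_j$ to be solved in polynomial, or even quasi-polynomial, time, then the assignment of jobs to machines is list-decodable in time $2^{m\cdot\polylog n}$. Thus a useful prediction leaves only polylogarithmically many bits of uncertainty per machine. The order-based encoding can leave $\Omega(\log n)$ bits per machine, so it is optimal up to a polylogarithmic factor. For fixed $m$, the list can be searched in quasi-polynomial time, so the condition is also sufficient.

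Second, we show that dynamic programming over a list is the only method needed. With release times, a model is useful if and only if the prefixes of the machine sequences are list-decodable. For any number of machines, a model is useful for all monotone chained objectives if and only if the sets of jobs on the first $i$ machines are list-decodable. In both cases, the schedule itself may have exponentially many candidates.

Next, we consider the general $m$-way partitioning problem of~\cite{source} with fixed $m$. Here polynomial-time recovery is equivalent to polynomial-time list decoding. This result, and the previous ones for adversarial noise, use only worst-case complexity assumptions. The previous results for random noise use a lattice assumption. Table~\ref{tab} gives a summary.

Finally, we explain why the makespan result has the form it has. Consider two machines, and a prediction that reveals the machine of all but $s$ random jobs. Unless auxiliary-input one-way functions exist, the makespan can be minimized in polynomial time for $s=n^{1/5}$. So a cryptographic assumption is necessary. Without any assumption, we give a polynomial-time algorithm for $s=\Theta(\log n\log\log n)$, beyond the $O(\log n)$ jobs that the enumeration in~\cite{source} handles. So the characterization is false for polynomial time.

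\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Problem & Machines & Solvable if and only if we can list & Time\\
\hline\hline
$P\mid\mid C_{\max}$, $P\mid\mid\sum w_jC_j$ & $\polylog n$ & the assignment, Thm.~\ref{thm:main} & quasi-polynomial\\
$P\mid r_j\mid\sum w_jC_j$ & $\polylog n$ & the prefixes, Thm.~\ref{thm:release} & quasi-polynomial\\
Chained partitioning & any & the cuts, Thm.~\ref{thm:chain} & quasi-polynomial\\
$m$-way partitioning & fixed & the assignment, Thm.~\ref{thm:poly} & polynomial\\
\hline
\end{tabular}
\caption{Characterizations that hold for every prediction model. The theorems state the assumptions and the error probabilities.}
\label{tab}
\end{table}

Our proofs draw on ideas from other areas. Collision resistance as a defence against leakage~\cite{ADW}, the subset-sum hash function~\cite{IN}, and the use of the Goldreich--Levin theorem against arbitrary side information~\cite{DKL,DGKPV} come from cryptography. Embedding a hard problem in a shattered set is known from mechanism design~\cite{PSS,Buch}, and pruning a list by excluded patterns from structural complexity~\cite{BKS}. Those works concern other tasks. Here the decoder has to be extracted from a scheduling algorithm, with no auxiliary jobs and no membership test for the candidates, and with an exponent that is linear in $m$. The algorithms of Section~\ref{sec:limits} combine simulation by boosting~\cite{TTV,OI}, lattice reduction for Subset Sum~\cite{LO}, and the pairing method of~\cite{BKW} with unequal blocks, as in~\cite{KF}.

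The paper is organized as follows. Section~\ref{sec:prelim} defines the model. Section~\ref{sec:makespan} treats makespan and weighted completion time, Section~\ref{sec:dp} the two DP results, and Section~\ref{sec:poly} general partitioning. Section~\ref{sec:limits} gives the limitations, and Section~\ref{sec:conclusion} concludes. One proof is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the three-field notation for scheduling problems. The jobs are $J=[n]$, and there are $m=m(n)\le n$ machines. Processing times $p_j$ and weights $w_j$ are positive integers written in binary. A \emph{schedule} $\sigma$ gives a sequence of jobs for each machine, and each job starts as early as its sequence and its release time allow. We write $S_i$ for the set of jobs on machine $i$, and $a(S)=\sum_{j\in S}a_j$. Logarithms are binary, and quasi-polynomial means $2^{\polylog}$ in the input length. Algorithms are randomized and know $n$ and $m$. All claims are for sufficiently large $n$.

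\begin{definition}[Prediction model]
A prediction model $\M$ assigns to each schedule $\sigma$ a set $\M(\sigma)$ of distributions on strings of length $\poly(n)$. When $\sigma$ is the hidden schedule, an adversary picks $\mu\in\M(\sigma)$, and the prediction $y$ is drawn from $\mu$. The model is \emph{worst-case} if each such $\mu$ is concentrated on one string.
\end{definition}

The model need not be computable. The definition covers the partition-based, error-aware and order-based encodings of~\cite{source}, independent label noise, and noisy pairwise comparisons. Its one restriction is that the set $\M(\sigma)$ does not depend on the processing times, which excludes the greedy-based encoding. We allow $\M(\sigma)=\emptyset$, meaning that $\sigma$ is never hidden. On identical machines, we assume this of schedules with an empty machine; since $m\le n$, some optimal schedule has none.

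\begin{definition}[Solving and decoding]
An algorithm \emph{solves a problem with $\M$} with error $\delta$ if, for every instance, every optimal schedule $\sigma$ and every $\mu\in\M(\sigma)$, it returns some optimal schedule with probability at least $1-\delta$, given the instance and $y\sim\mu$.

A \emph{list decoder} for a feature of schedules receives only $y$. It has error $\delta$ if, for every $\sigma$ and $\mu\in\M(\sigma)$, its output list contains the whole feature with probability at least $1-\delta$. We use three features:
\begin{enumerate}
\item the \emph{assignment} $(S_1,\dots,S_m)$;
\item the \emph{cuts} $S_1\cup\dots\cup S_i$, for all $i\in[m]$;
\item the \emph{prefixes}, that is, the sets of the first $c$ jobs on machine $i$, for all $i$ and $c$.
\end{enumerate}
\end{definition}

If $\mathrm{P}=\mathrm{NP}$, the empty prediction is useful, so assumptions are needed. We use the following three.
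\begin{description}
\item[Assumption A.] For some $\alpha>0$ and all large $d$, no circuit of size $2^{d^\alpha}$ finds a solution to every solvable Subset Sum instance with $d$ items smaller than $2^d$.
\item[Assumption B.] For every $c$, there are $b=\polylog n$ and a polynomial-time samplable distribution of vectors $a\in\{0,\dots,2^b-1\}^n$ with the following property. No circuit of size $2^{\log^c n}$ finds, with probability $2^{-\log^c n}$, a nonzero $x\in\{-1,0,1\}^n$ with $\langle a,x\rangle=0$.
\item[Assumption C.] For every $c$, there is $K$ such that, for all large $n$, no circuit of size $n^c$ finds a satisfying assignment for every satisfiable circuit with $n$ gates and $\lceil K\log n\rceil$ inputs.
\end{description}
By NP-completeness, Assumption~A just says that SAT needs circuits of size $2^{n^{\Omega(1)}}$. Assumption~C is a nonuniform, almost-everywhere form of $\mathrm{FPT}\ne\mathrm{W[P]}$~\cite{ADF}. Assumption~B follows from the subexponential hardness of the Short Integer Solution problem~\cite{Ajtai}, with $r=\polylog n$ rows, $n$ columns and modulus $q=\poly(n)$. Indeed, for a uniform $A\in\{0,\dots,q-1\}^{r\times n}$, put $a_j=\sum_i A_{ij}(nq)^{i-1}$; then $\langle a,x\rangle=0$ implies $Ax=0$. We do not use the Exponential Time Hypothesis, whose refutation has been announced (see~\cite{SH}).

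\section{Arbitrary predictions: Makespan and weighted completion time}\label{sec:makespan}

In this section, we turn a scheduling algorithm into a list decoder. The difficulty is that the algorithm may return any optimal schedule, not necessarily the hidden one. We first isolate the property of the algorithm that we use.

\begin{definition}[Packer]
Associate with each hidden schedule $\sigma$ a \emph{hint} $h$ of $O(k\log n)$ bits, which specifies a set $J_h\subseteq J$, and a partition $B=(B_1,\dots,B_k)$ of $J_h$ into $k\le n+1$ \emph{bins}. A \emph{query} consists of nonnegative integer sizes $(a_j)_{j\in J_h}$ and targets $t_1,\dots,t_k$. An \emph{answer} is a partition $B'$ of $J_h$ with $a(B'_i)=t_i$ for all $i$. The query is \emph{faithful} if $B$ is an answer.

A \emph{packer} with error $\delta$ receives $y$, $h$ and a query. For every $\sigma$, every $\mu\in\M(\sigma)$ and every faithful query, it returns an answer with probability at least $1-\delta$.
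\end{definition}

In the next two lemmas, $T\ge n$ is a quasi-polynomial bound on the time of the packer on queries whose numbers have at most $n$ bits. We stop it after $T$ steps.

\begin{lemma}\label{lem:random}
Under Assumption~B, a quasi-polynomial-time packer with error $\delta$ yields a list decoder for $(h,B)$ with time $2^{k\cdot\polylog n}$ and error $\delta+n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Take $c\ge2$ such that $2^{\log^c n}$ exceeds every polynomial in $T$, and sample $a$ as in Assumption~B. Run the packer for every hint and every $t\in\{0,\dots,n2^b\}^k$, and list the results. This takes time $2^{k\cdot\polylog n}$.

One run has the true hint and a faithful query, and it returns an answer $B'$ with probability at least $1-\delta$. If $B'\ne B$, then for some $i$ the vector $x=\mathbf 1_{B_i}-\mathbf 1_{B'_i}$ is nonzero and satisfies $\langle a,x\rangle=0$. Suppose that this happens with probability at least $2^{-\log^c n}$ for some $\sigma$ and $\mu$. The prediction and the coins are independent of $a$, so we can fix them without lowering this probability. Hardwiring them, together with $h$ and $B$, gives a circuit of size $T^{O(1)}$ that contradicts Assumption~B.
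\end{proof}

For worst-case models, worst-case hardness suffices. The decoder now learns from the queries on which the packer \emph{fails}. A family $F\subseteq[k]^\ell$ \emph{shatters} a set $U$ of coordinates if we can pick two distinct values for each $j\in U$ so that all $2^{|U|}$ combinations occur in members of $F$. Natarajan's lemma~\cite{Nat,HL} states that if $F$ shatters no set of size $D$, then $|F|\le(\ell k^2)^D$.

\begin{lemma}\label{lem:worst}
Let $\M$ be worst-case. Under Assumption~A, a quasi-polynomial-time packer with error at most $1/2$ yields a list decoder for $(h,B)$ with time $2^{k\cdot\polylog n}$ and error $2^{-n}$.
\end{lemma}

\begin{proof}
Choose $d=\polylog n$ such that $2^{d^\alpha}$ exceeds every polynomial in $T$. All sizes below are smaller than $2^b$, where $b=d+1+(d+1)\lceil\log(n+1)\rceil$. There are at most $2^{n^2}$ faithful queries with such sizes. We repeat the packer $n^2+n$ times, return the first answer, and fix its coins at random once. With probability at least $1-2^{-n}$, the resulting deterministic packer answers all these queries. We run the following procedure for every hint.

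\paragraph{The decoder.}
Let $U\subseteq J_h$. A pattern $x\in[k]^U$ and a size vector $a$ supported on $U$ define a query, with targets $t_i=\sum_{j\in U:\,x_j=i}a_j$. Call $x$ \emph{refuted} if the packer fails on this query for some $a$. For the true hint, no restriction of $B$ is refuted, since all its queries are faithful.

Let $D=2dk$. Let $F_\ell$ be the set of patterns on the first $\ell$ jobs of $J_h$ that have no refuted restriction to at most $D$ jobs. We compute $F_{\ell+1}$ by extending each member of $F_\ell$ in $k$ ways and testing the result, which takes at most $(n+1)^D2^{bD}$ queries. The last of these sets is our list. It remains to prove that $F_\ell$ shatters no set of size $D$. Then $|F_\ell|\le(nk^2)^D$, and the total time is $2^{k\cdot\polylog n}$.

\paragraph{A shattered set contains many paths.}
Suppose that $U$ is shattered and $|U|=D$. Form a multigraph on the $k$ bins, in which each $j\in U$ is an edge between its two values. An orientation defines a pattern, by placing each job in the head of its edge. None of these patterns is refuted.

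If no two vertices of a loopless $k$-vertex multigraph are joined by $2d$ edge-disjoint paths, then it has at most $(2d-1)(k-1)$ edges. Indeed, Menger's theorem gives a cut with at most $2d-1$ edges, and we apply induction to both sides. Hence there are two bins $u\ne v$ joined by $2d$ edge-disjoint simple paths. Name them $Q_{e,\beta}$, for $e\in[d]$ and $\beta\in\{0,1\}$.

\paragraph{The paths solve Subset Sum.}
Take a solvable instance with items $s_1,\dots,s_d<2^d$ and target $\tau$. Let $X=n2^d$. Give every job on $Q_{e,\beta}$ the size
\[
\beta s_e+X(n+1)^{e-1},
\]
and give all other jobs size $0$. Let $E\subseteq[d]$ be a solution. Direct $Q_{e,1}$ towards $u$ and $Q_{e,0}$ towards $v$ if $e\in E$, and do the opposite if $e\notin E$. Direct the other edges arbitrarily.

An inner vertex of a path receives exactly one job of that path in either direction. With $Y=X\sum_e(n+1)^{e-1}$, bin $u$ receives total size $Y+\tau$, and bin $v$ receives $Y+\sum_es_e-\tau$. So the targets can be computed without knowing $E$. As the pattern is not refuted, the packer returns an answer.

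Suppose that bin $u$ of this answer has $n_{e,\beta}$ jobs of $Q_{e,\beta}$. It has at most $n$ jobs, so $\sum_en_{e,1}s_e<X$; also $\tau<X$. Comparing residues modulo $X$, and then digits in base $n+1$, gives $\sum_en_{e,1}s_e=\tau$ and $n_{e,0}+n_{e,1}=1$ for all $e$. Thus $\{e:n_{e,1}=1\}$ is a solution. Hardwiring $y$, the hint, the coins and the paths gives a circuit of size $T^{O(1)}$ that contradicts Assumption~A.
\end{proof}

We now prove our main result.

\begin{theorem}\label{thm:main}
Let $\M$ be any prediction model. Assume A if $\M$ is worst-case, and B otherwise. If $P\mid\mid C_{\max}$ or $P\mid\mid\sum w_jC_j$ can be solved with $\M$ in quasi-polynomial time with error $\delta\le1/2$, then the assignment is list-decodable in time $2^{m\cdot\polylog n}$ with error $\delta+n^{-\omega(1)}$.

For $m\le\polylog n$, each problem is therefore solvable in quasi-polynomial time if and only if the assignment is list-decodable in quasi-polynomial time, up to this change in the error.
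\end{theorem}

\begin{proof}
We build a packer with $k=m$ bins. Call the first job $g_i$ of machine $i$ its \emph{anchor}, and let $B_i=S_i\setminus\{g_i\}$. The hint consists of the anchors and the numbers $n_i=|B_i|$. Given a query $(a,t)$, set
\[
p_j=na_j+1\ \ (j\in J_h),\qquad \tau_i=nt_i+n_i,\qquad L=2p(J_h)+1,\qquad p_{g_i}=L-\tau_i,
\]
and let $w_j=p_j$ for all jobs.

If the query is faithful, then $p(B_i)=\tau_i$, so the hidden schedule gives every machine load $L$. The makespan is minimized exactly by the schedules with this property. For a schedule with loads $L_1,\dots,L_m$, we have
\begin{equation}\label{eq:square}
\sum_jp_jC_j\ \ge\ \frac12\sum_iL_i^2+\frac12\sum_jp_j^2,
\end{equation}
with equality if and only if there is no idle time. By strict convexity, the second objective has the same optimal schedules. In particular, $\sigma$ is optimal, so the algorithm returns an optimal schedule with probability at least $1-\delta$.

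Each anchor is longer than $L/2$, so each machine of this schedule has exactly one anchor. Let $B'_i$ be the other jobs on the machine of $g_i$. Then $n\,a(B'_i)+|B'_i|=nt_i+n_i$. Since $|B'_i|$ and $n_i$ are smaller than $n$, we get $a(B'_i)=t_i$. This is a packer, and $(h,B)$ determines the assignment. Lemma~\ref{lem:random} or Lemma~\ref{lem:worst} gives the decoder.

Conversely, given a list, we evaluate each assignment in it and return the best one. For $\sum w_jC_j$, we order each machine by nondecreasing $p_j/w_j$.
\end{proof}

The necessary condition carries over to every problem that contains one of these two, such as makespan on unrelated machines or with precedence constraints. For a worst-case model, it implies that at most $2^{m\cdot\polylog n}$ assignments are consistent with any one prediction.

This bound is nearly attained by the order-based encoding with displacement $k=\lfloor\log n\rfloor$, which allows polynomial-time recovery~\cite[Theorem~12]{source}. For $2\le m\le n/(2k)$, split the predicted order into $m$ segments of length at least $2k$. The $2k$ jobs around each boundary can be divided in $\binom{2k}{k}$ ways, so $2^{\Omega(m\log n)}$ assignments are consistent with the prediction.

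\section{Arbitrary predictions: Dynamic programming is universal}\label{sec:dp}

We now consider problems for which a useful prediction may leave exponentially many candidate solutions. We show that it must still provide the states of the DP. We begin with release times, where the order on each machine matters. The next theorem includes the case $m=1$.

\begin{theorem}\label{thm:release}
Let $m\le\polylog n$. Assume A if $\M$ is worst-case, and B otherwise. If $P\mid r_j\mid\sum w_jC_j$ can be solved with $\M$ in quasi-polynomial time with error $\delta\le1/2$, then the prefixes are list-decodable in quasi-polynomial time with error $n\delta+n^{-\omega(1)}$. Conversely, a quasi-polynomial-time decoder for the prefixes yields a quasi-polynomial-time algorithm with the same error.
\end{theorem}

\begin{proof}
Fix a job $g$. We modify the packer of Theorem~\ref{thm:main}. Job $g$ is the anchor of its machine, and this machine has two bins: the jobs $B_0$ before $g$, and the jobs $B_1$ after $g$. Each other machine has one anchor and one bin, as before. We set $p_g=L-\tau_0-\tau_1$, $r_g=\tau_0$ and $w_g=p_g+1$. All other processing times and weights are as before, and all other release times are $0$.

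The objective is $\sum_jp_jC_j+C_g$. For a faithful query, the hidden schedule has equal loads, has no idle time, and starts $g$ at $r_g$. By~\eqref{eq:square}, it minimizes both terms. Hence every optimal schedule has these three properties. It has one anchor per machine, and the jobs before and after $g$ have total processing times $\tau_0$ and $\tau_1$. As before, this gives an answer to the query.

We obtain a packer with $m+1$ bins, and thus a decoder for $B_0\cup\{g\}$. Every nonempty prefix has this form for some $g$. We run all $n$ decoders and apply a union bound.

For the converse, we adapt~\cite[Lemma~16]{source}. Let $\mathcal L$ be a list that contains $\emptyset$ and all prefixes. Consider a single-machine sequence of a set $S\in\mathcal L$ whose prefixes all lie in $\mathcal L$. It ends at time $r_v+p(S\setminus S')$, where $v$ is the first job of its last busy period and $S'\in\mathcal L$ is the set of jobs before $v$. So there are at most $n|\mathcal L|^2$ pairs of a set and an end time. A DP over these pairs, which appends one job at a time, finds the cheapest such sequence for each $S$. We then try all $m$-tuples from $\mathcal L$ that partition $J$. The hidden schedule is among the schedules considered.
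\end{proof}

Next, we allow any number of machines. The DP of~\cite[Theorem~12]{source} needs only that the objective is accumulated monotonically from one machine to the next. We formalize this, letting the operation depend on the machine.

\begin{definition}[Chained partitioning]
The input consists of circuits $g_1,\dots,g_m$, where $g_i(v,S)$ is an integer that is nondecreasing in the integer $v$. For a partition $S_1,\dots,S_m$ of $J$, let $v_0=0$ and $v_i=g_i(v_{i-1},S_i)$. The goal is to minimize $v_m$.
\end{definition}

\begin{theorem}\label{thm:chain}
Let $m\le n$ be arbitrary. Assume A if $\M$ is worst-case, and B otherwise. If chained partitioning can be solved with $\M$ in quasi-polynomial time with error $\delta\le1/2$, then the cuts are list-decodable in quasi-polynomial time with error $m\delta+n^{-\omega(1)}$. Conversely, a quasi-polynomial-time decoder for the cuts yields a quasi-polynomial-time algorithm with the same error.
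\end{theorem}

\begin{proof}
Fix $c\in[m-1]$. We use an empty hint and the two bins $B_1=S_1\cup\dots\cup S_c$ and $B_2=J\setminus B_1$. Given a faithful query, let $g_i(v,S)=v+a(S)$ for $i\ne c$. Let $g_c(v,S)$ be $0$ if $v+a(S)\le t_1$, and $t_2+1$ otherwise.

Suppose that a partition puts total size $x$ on the first $c$ machines. Its value is $t_1+t_2-x$ if $x\le t_1$, and exceeds $t_2$ otherwise. So the optimal partitions are exactly those with $x=t_1$, and the hidden one is among them. This is a packer with two bins. We apply Lemma~\ref{lem:random} or Lemma~\ref{lem:worst} for each $c$.

Conversely, let $\mathcal L$ contain all cuts. For $P\in\mathcal L$, compute $V[1,P]=g_1(0,P)$ and
\[
V[i,P]=\min_{P'\in\mathcal L,\ P'\subseteq P}g_i\bigl(V[i-1,P'],\,P\setminus P'\bigr).
\]
Each entry is the value of some partition of $P$. By monotonicity and induction, $V[i,S_1\cup\dots\cup S_i]$ is at most the value $v_i$ of the hidden schedule. Hence $V[m,J]$ is optimal.
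\end{proof}

In both theorems, solving and decoding are equivalent for worst-case models, where repetition reduces the error. They are equivalent for all models if error $n^{-c}$ is required for every constant $c$.

One consequence is that usefulness transfers between problems. A model that is useful for $1\mid r_j\mid\sum w_jC_j$ is also useful, in quasi-polynomial time, for $1\mid\mathrm{prec}\mid\sum C_j$ and for the Traveling Salesperson Problem. It suffices to restrict the DP of Held and Karp~\cite{HK} to the decoded prefixes.

\section{Arbitrary predictions: General partitioning in polynomial time}\label{sec:poly}

In \emph{$m$-way partitioning}~\cite[Definition~11]{source}, the goal is to minimize $\max_if_i(S_i)$ for efficiently computable functions $f_i$, which we take to be circuits in the input. For this problem there is no quasi-polynomial loss, and a worst-case assumption suffices for all kinds of noise. In this section, algorithms and decoders may use polynomial advice that depends only on the input length.

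We use the Goldreich--Levin theorem~\cite{GL} in the following form. Given $\tau>0$ and query access to $\varphi:\mathbb F_2^N\to\{0,1\}$, one can compute in time $\poly(N,1/\tau)$, with error $2^{-N}$, a list containing every $\xi$ with $|\widehat\varphi(\xi)|\ge\tau$. Here $\widehat\varphi(\xi)=\E_x[\varphi(x)(-1)^{\xi\cdot x}]$.

\begin{theorem}\label{thm:poly}
Let $m$ be fixed, let $\M$ be any prediction model, and assume C. If $m$-way partitioning can be solved with $\M$ in polynomial time with error $\delta$, then the assignment is list-decodable in polynomial time with error $2m\delta+n^{-\omega(1)}$. Conversely, a polynomial-time decoder yields a polynomial-time algorithm with the same error.
\end{theorem}

\begin{proof}
The converse follows by searching the list. For the main claim, it suffices to decode $x=\mathbf 1_{S_i}\in\mathbb F_2^n$ for each $i$, and to take the product of the $m$ lists.

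Let $d=\lceil K\log n\rceil$, with $K$ chosen below. For a circuit $C$ with $n$ gates and $d$ inputs, a matrix $H\in\mathbb F_2^{d\times n}$ and a vector $r\in\mathbb F_2^d$, let $I(C,H,r)$ be the instance with $f_i(S)=1-C(H\mathbf 1_S+r)$ and all other functions zero. Let $S'$ be the set that the algorithm puts on machine $i$. Once $y$, $H$, $r$ and the coins are fixed, the map $C\mapsto H\mathbf 1_{S'}+r$ has a circuit of size $n^c$. Since $d\le n$ for large $n$, the constant $c\ge3$ does not depend on $K$. Take $K$ from Assumption~C for the exponent $c+2$.

\paragraph{A small set of hard circuits.}
We argue as in~\cite{LY}. There are $2^{O(n\log n)}$ satisfiable circuits $C$. Suppose that, for every nonempty set of them, some circuit of size $n^c$ finds satisfying assignments for an eighth of the set. Then $O(n\log n)$ such circuits cover all satisfiable $C$. Running them all and checking their outputs contradicts the choice of $K$.

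So there is a set on which each circuit of size $n^c$ succeeds with frequency less than $1/8$. Sample $\Theta(n^{c+1})$ of its members. By Hoeffding's inequality and a union bound over the $2^{O(n^c\log n)}$ circuits, there is a sample $Q$ on which every success frequency is at most $1/4$. The advice of the decoder contains $Q$, with a satisfying assignment $w_C$ for each $C\in Q$.

\paragraph{Decoding.}
Let the string $\rho$ specify a uniform $C\in Q$ and the coins of the algorithm. Define $\varphi_y(H,u,\rho)=1$ if the algorithm, given $y$ and $I(C,H,u+w_C)$, returns a partition of value $0$. Otherwise, let it be $0$.

For uniform $u$, the vector $u+w_C$ is independent of $C$. By the choice of $Q$, we have $\E\varphi_y\le1/4$ for every $y$. For $u=Hx$, the hidden schedule has value $0$, so it is optimal. By Markov's inequality, with probability at least $1-2\delta$ over $y$,
\[
\frac12\ \le\ \E_{H,\rho}\,\varphi_y(H,Hx,\rho)\ =\ \sum_{\xi\in\mathbb F_2^d}\widehat{\varphi_y}(\xi x^{\top},\xi,0).
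\]
The equality follows from $\mathbf 1[u=Hx]=2^{-d}\sum_\xi(-1)^{\xi\cdot(u+Hx)}$. The term $\xi=0$ equals $\E\varphi_y$, so some term with $\xi\ne0$ is at least $2^{-d}/4=n^{-O(1)}$. The Goldreich--Levin algorithm lists its index in polynomial time. Every row of $\xi x^\top$ at which $\xi$ is nonzero equals $x$, so we output the rows of all listed matrices.
\end{proof}

\section{Limitations of the characterization}\label{sec:limits}

Compared with Theorem~\ref{thm:poly}, Theorem~\ref{thm:main} uses a cryptographic assumption for random noise and loses a quasi-polynomial factor. We show that neither can be removed. Both results concern the error-aware encoding of~\cite{source}, with the flagged jobs chosen at random.

\begin{definition}[Random flags]
Let $m=2$, and write the hidden assignment as a vector of labels $z\in\{\pm1\}^n$. In the model $\mathcal R_s$, a uniformly random set of $s<n$ jobs is flagged. The prediction consists of this set and the labels of all other jobs.
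\end{definition}

If the hidden assignment is uniformly random, then given the prediction it is uniform over at least $2^s-1$ possibilities. So a decoder with error at most $1/2$ needs a list of size at least $2^{s-2}$. A scheduling algorithm can do better, because the flagged jobs resemble the unflagged ones, on which it can train.

Formally, a \emph{test} is a randomized polynomial-time algorithm with output in $\{0,1\}$. It reads the instance, a vector $q\in[-1,1]^n$, and $N$ labelled jobs $(j_1,\zeta_1),\dots,(j_N,\zeta_N)$. Let the jobs be independent and uniform. We write $\mathrm{real}(q)$ for the acceptance probability when $\zeta_i=z_{j_i}$. We write $\mathrm{sim}(q)$ for the acceptance probability when the $\zeta_i$ are independent signs with means $q_{j_i}$. The next lemma is a version of the simulation theorems of~\cite{TTV,OI}, proved by online gradient descent~\cite{Zin}.

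\begin{lemma}\label{lem:transfer}
Let $R=\poly(n)$ be a power of $4$. Given a test and the labels of $RN$ independent uniform jobs, we can compute in polynomial time a vector $q$, whose entries are multiples of $1/\sqrt R$, such that $\E[\mathrm{sim}(q)-\mathrm{real}(q)]\le N/(2\sqrt R)$.
\end{lemma}

\begin{proof}
Let $\eta=1/\sqrt R$ and $q^1=0$. In round $r\in[R]$, pick a uniform position $i\in[N]$ and fill the other positions with fresh jobs. Give true labels to the positions before $i$, and labels simulated from $q^r$ to those after $i$. Fix random coins for the test. For every job $j$, let $h_r(j)\in\{-1,0,1\}$ be the output of the test on $q^r$ with $(j,+1)$ in position $i$, minus its output with $(j,-1)$. Let $q^{r+1}_j$ be the projection of $q^r_j-\eta h_r(j)$ onto $[-1,1]$.

Replacing the simulated labels by true labels one position at a time gives
\[
\mathrm{sim}(q^r)-\mathrm{real}(q^r)=\frac N2\cdot\E\Bigl[\frac1n\sum_jh_r(j)(q^r_j-z_j)\Bigm|q^r\Bigr].
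\]
For every $j$, we have $(q^{r+1}_j-z_j)^2\le(q^r_j-z_j)^2-2\eta h_r(j)(q^r_j-z_j)+\eta^2$. Summing over $r$ yields
\[
\sum_rh_r(j)(q^r_j-z_j)\le\frac1{2\eta}+\frac{R\eta}2=\sqrt R.
\]
We return $q^r$ for a uniform $r\in[R]$.
\end{proof}

In the analyses, we treat the flagged jobs as $s$ independent uniform draws, which changes probabilities by at most $s^2/n$. We also treat every sampled label as available, so that $q$ is independent of the flagged jobs. The actual algorithm aborts if it samples a flagged job, and we bound this probability separately.

Auxiliary-input one-way functions~\cite{OW} \emph{do not exist} if there is a polynomial-time inverter with the following property. Given any circuit $f$, a unary integer $k$, and $f(u)$ for a uniform $u$, it finds a preimage with probability at least $1-1/k$.

\begin{theorem}\label{thm:owf}
If auxiliary-input one-way functions do not exist, then $P2\mid\mid C_{\max}$ can be solved with $\mathcal R_s$ in polynomial time with error $o(1)$, for every $s\le n^{1/5}$.
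\end{theorem}

\begin{proof}
We define a test with $N=s$. Let $X(\zeta)=\sum_{i:\,\zeta_i=1}p_{j_i}$, and let $b$ be the bit length of $s\cdot\max_jp_j$. For $0\le\ell\le b$, let $f_\ell$ be the circuit that uses its input bits to simulate labels $\zeta'$ from $q$ and outputs $\lfloor X(\zeta')/2^\ell\rfloor$. The test accepts if, for every $\ell$, the inverter finds a preimage of $\lfloor X(\zeta)/2^\ell\rfloor$ under $f_\ell$. With $k=n(b+1)$, we have $\mathrm{sim}(q)\ge1-1/n$.

Apply Lemma~\ref{lem:transfer} with $R=\Theta(\sqrt n)$. The algorithm aborts with probability at most $Rs^2/n=o(1)$, and $s/\sqrt R=o(1)$. So with probability $1-o(1)$, the test would accept the flagged jobs with their true labels $\zeta$. Fix the coins of the inverter, and assume that this event occurs.

Keep the unflagged jobs on their predicted machines. For a bound $\Lambda$, the values of $X(\zeta')$ that give makespan at most $\Lambda$ are those in a known interval. Split its part in $[0,2^b)$ into $O(b)$ dyadic intervals, and run the inverter on each. If $\Lambda$ is at least the optimal makespan, one of them contains $X(\zeta)$, and the inverter returns labels with makespan at most $\Lambda$. Binary search on $\Lambda$ finds an optimal schedule.
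\end{proof}

Hence the conclusion of Theorem~\ref{thm:main} for all models implies that auxiliary-input one-way functions exist. Deriving it from Assumption~A would base such functions on the worst-case hardness of NP, which to our knowledge is open. Our last result needs no assumption. Its proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:flags}
There is a constant $c_0>0$ such that $P2\mid\mid C_{\max}$ can be solved with $\mathcal R_s$ in polynomial time with error $o(1)$, for every $s\le c_0\log n\log\log n$.
\end{theorem}

For the largest such $s$, a decoder needs a list of size $n^{\Omega(\log\log n)}$. So Theorem~\ref{thm:main} fails with ``polynomial'' in place of ``quasi-polynomial''. In contrast, under Assumption~C, Theorem~\ref{thm:poly} limits general $2$-way partitioning to $O(\log n)$ random flags.

\section{Conclusion}\label{sec:conclusion}

We showed that, for several scheduling problems, a prediction is useful exactly when it can be decoded into a short list of assignments or of DP states. For identical machines, no prediction model can leave more than polylogarithmically many bits of uncertainty per machine.

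Several questions remain. For $P\mid\mid C_{\max}$ with many machines, our necessary condition is not sufficient~\cite[Theorem~10]{source}, and we have no exact characterization. We do not know whether Theorem~\ref{thm:main} holds in polynomial time for worst-case models and fixed $m$. The number of random flags that makespan tolerates is determined only between $\log n\log\log n$ and $\polylog n$. Finally, it would be interesting to treat encodings whose meaning depends on the instance.

\appendix
\section{Missing proof of Section~\ref{sec:limits}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:flags}]
Lattice reduction finds small integer multiplicities for the flagged jobs that give nearly the optimal load. If a multiplicity is wrong, then the processing time of that job satisfies a short relation with those of random jobs. We use such relations to build sets of unflagged jobs that act as copies of the job, and the copies let us realize the multiplicities.

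We may assume that $s\ge2$. Set
\[
\lambda=\log n,\qquad K=\lceil\lambda^2\rceil,\qquad \Gamma=2^{\lceil\lambda^{2/3}\rceil},\qquad M=\lceil n^{1/20}\rceil.
\]
Then $s=o(K)$ and $\Gamma=n^{o(1)}$, and $\Gamma$ exceeds every power of $K$.

\paragraph{Guessing the imbalance.}
For $X\subseteq J$, let $u(X)=\sum_{j\in X}z_jp_j$. The \emph{imbalance} of the hidden schedule is $\Delta=u(J)$, and a schedule is optimal exactly when its imbalance has minimum absolute value. We try both namings of the machines, so assume that $\Delta\ge0$. We guess the power of two $\theta$ with
\[
\frac{\max\{\Delta,1\}}{2n}<\theta\le\frac{\max\{\Delta,1\}}{n},
\]
and the number $\tilde\Delta=\theta\lfloor\Delta/\theta\rfloor$. There are polynomially many guesses. We run the algorithm for each and return the best schedule, so it suffices to analyze the correct guess.

Call a number \emph{tiny} if its absolute value is less than $n\theta$. Then
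\begin{equation}\label{eq:star}
\text{no set $X\subseteq J$ has $u(X)$ positive and tiny.}
\end{equation}
For $\Delta=0$, this holds because $u(X)$ is an integer and $n\theta\le1$. For $\Delta\ge1$, we would have $0<u(X)<\Delta$. Moving each job of $X$ to the other machine would give the imbalance $\Delta-2u(X)$, which is smaller in absolute value.

\paragraph{The lattice subroutine.}
In a lattice of rank $r$, a closest vector can be approximated deterministically within a factor $k^{O(r/k)}\poly(r)$, in time $k^{O(k)}$ times a polynomial. This follows from Schnorr's algorithm for short vectors~\cite{Sch} and the reduction in~\cite{DH}, which turns a factor $\gamma$ for shortest vectors into a factor $\gamma^2\sqrt r$ for closest vectors.

Given $a\in\mathbb Z^r$ with $r\le s$ and a rational $t$, define the \emph{cost} of $w\in\mathbb Z^r$ as
\[
\max\{\|w\|_\infty,\ |t-\langle w,a\rangle|/\theta\}.
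\]
We apply the algorithm with $k=\lceil\sqrt\lambda\rceil$ to the lattice $\{(w,\langle w,a\rangle/\theta):w\in\mathbb Z^r\}$ and the point $(0,t/\theta)$. Since $(s/k)\log k=o(\lambda^{2/3})$, we obtain in polynomial time a vector $\mathrm{Fit}(t,a)$ whose cost is at most $\Gamma$ times the minimum.

\paragraph{Types.}
A job $j$ \emph{depends} on a tuple $A$ of $s-1$ jobs, with multiplier $c\in[2\Gamma]$, if $\mathrm{Fit}(cp_j,p_A)$ has cost at most $2\Gamma^2$. Draw $K$ independent uniform tuples $A_1,\dots,A_K$. The \emph{type} of $j$ is the lexicographically first pair $(\kappa,c)$ such that $j$ depends on $A_\kappa$ with multiplier $c$, if there is one. In that case, let $w^j=\mathrm{Fit}(cp_j,p_{A_\kappa})$.

Given $q$, call $j$ \emph{decided} if $|q_j|>1-1/K$. A \emph{class} is the set of undecided jobs of one type. There are at most $2K\Gamma$ classes.

\paragraph{Pairing.}
Let $\mathcal C$ be a class of type $(\kappa,c)$. An \emph{item} is a pair $(j,\zeta)\in\mathcal C\times\{\pm1\}$. It has vector $\zeta w^j$ and weight $\zeta p_j$. The vector and the weight of a group of items are the corresponding sums.

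Let $\ell=\lfloor\lambda/200\rfloor$. Split the $s-1$ coordinates into $\ell$ possibly empty blocks, where block $i$ has at most
\[
r_i=\Bigl\lfloor\frac{\lambda/100}{i+2+2\log\Gamma}\Bigr\rfloor
\]
coordinates. This is possible for small $c_0$, because each of these fractions is at least $1$, and so
\[
\sum_{i=1}^{\ell}r_i\ \ge\ \frac{\lambda}{200}\ln\frac{\ell}{3+2\log\Gamma}\ =\ \Omega(\lambda\log\lambda).
\]

The pairing procedure starts with $M$ items as singleton groups and has $\ell$ levels. At level $i$, a group whose vector is zero on block $i$ is kept as it is. For each pair $\pm\beta$ of nonzero values on block $i$, we choose a uniformly random maximum matching between the groups with value $\beta$ and those with value $-\beta$. We merge matched groups and discard unmatched ones.

Before level $i$, a group has at most $2^{i-1}$ items. So its block $i$ takes at most $(2^{i+2}\Gamma^2)^{r_i}\le n^{1/100}$ values. After the last level, every surviving group has vector zero. Its weight then equals $\frac1c\sum\zeta\,(cp_j-\langle w^j,p_{A_\kappa}\rangle)$, summed over its items. This is at most $2\Gamma^2M\theta$ in absolute value, so it is tiny.

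We say that the procedure \emph{succeeds} if the first item ends in a surviving group of weight zero, or if some surviving group without the first item has positive weight. We claim that, for independent uniform items, it fails with probability at most $2n^{-1/100}$.

First, negating all signs in one group that is alive after level $i$ preserves the probability of the whole history up to that level. This follows by induction on $i$. Negating a kept group does not affect level $i$. Negating a merged group exchanges the values $\beta$ and $-\beta$ of its two parts, which leaves the same matching possible with the same probability. Hence, conditioned on the history up to such negations, the current groups have independent uniform signs.

If $k_\beta$ groups have value $\pm\beta$ at some level, then in expectation at most $\sqrt{k_\beta}$ of them are discarded. By the Cauchy--Schwarz inequality, the expected number of discarded items over all levels is at most
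\[
2^\ell\sqrt{n^{1/100}M}\le n^{1/100}\sqrt M\le n^{-1/100}M.
\]
The items are exchangeable, so the first one is discarded with probability at most $n^{-1/100}$.

Next, let $g$ be the number of surviving groups of nonzero weight. If the first item lies in one of them, then the others all have negative weight with conditional probability $2^{1-g}$. These $g$ groups contain at most $g2^\ell$ items. By exchangeability, this second kind of failure has probability at most $\E[g2^{1-g}]\,2^\ell/M\le n^{-1/100}$. This proves the claim.

\paragraph{The test.}
The test reads $N=1+4\Gamma^3M$ labelled jobs, and draws $A_1,\dots,A_K$ with its own coins. Let $(j,\zeta)$ be the first labelled job, and call the others \emph{helpers}. If $j$ is decided, the test accepts exactly when $\zeta=\sign(q_j)$. If $j$ is undecided and has no type, it accepts.

Otherwise, let $\mathcal C$ be the class of $j$. For each $\varepsilon\in\{\pm1\}$, the test makes $2\Gamma$ runs, each with its own $\Gamma^2M$ helpers. A run keeps a helper $(j',\zeta')$ with $j'\in\mathcal C$ with probability $1/(K(1+\zeta'q_{j'}))$, which is at most $1$, and drops all helpers outside $\mathcal C$. It applies the pairing procedure to the item $(j,-\varepsilon)$, followed by the first $M-1$ kept helpers. The test accepts if every run has enough helpers and succeeds.

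We show that $\mathrm{sim}(q)\ge1-2/K$ for every $q$. A decided job has the wrong simulated label with probability at most $1/(2K)$. The job $j$ lies in a class of size less than $n/(2K^2\Gamma)$ with probability at most $1/K$.

Condition on the tuples and on $j$ lying in a given larger class $\mathcal C$, so that $j$ is uniform in $\mathcal C$. A helper equals a given item and is kept with probability $1/(2Kn)$. So the kept helpers are independent uniform items. Their expected number in a run is at least $\Gamma M/(2K^3)\ge2M$, and by a Chernoff bound there are too few with probability at most $e^{-M/4}$. Fixing the sign of the first item at most doubles the failure probability of the pairing procedure. Hence some run fails with probability at most $4\Gamma(4n^{-1/100}+e^{-M/4})=o(1/K)$. This proves the bound.

\paragraph{Copies.}
Apply Lemma~\ref{lem:transfer} with $(NK)^2\le R\le4(NK)^2$. It gives a vector $q$ with $\E[\mathrm{real}(q)]\ge1-3/K$. For each undecided flagged job $j$, the algorithm performs the test with fresh tuples and fresh helpers. This does not require the label of $j$. In total, fewer than $n^{1/5}$ jobs are drawn. With probability $1-o(1)$, the following all hold.
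\begin{enumerate}
\item The drawn jobs and the flagged jobs are all distinct.
\item The test accepts every flagged job with its true label. This fails with probability at most $3s/K$.
\item Every undecided flagged job that depends on the tuple of the other flagged jobs has a type. Given $j$, this tuple and the $K$ tuples of its test are exchangeable, so this fails with probability at most $s/(K+1)$.
\end{enumerate}
Assume these events. Then every decided flagged job has $z_j=\sign(q_j)$.

Let $j$ be an undecided flagged job with a type. A surviving group of helpers is a set $X$ of distinct jobs with tiny weight $u(X)$, which by~\eqref{eq:star} is not positive. So in every run, $(j,-\varepsilon)$ ends in a group of weight zero. The helpers in this group form a set $X$ with $u(X)=\varepsilon p_j$, which we call a \emph{copy} of $\varepsilon p_j$. We thus have $2\Gamma$ copies of each of $p_j$ and $-p_j$. All copies, over all $j$, are pairwise disjoint sets of unflagged jobs.

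\paragraph{Recovering a schedule.}
Let $U$ be the set of undecided flagged jobs, so that all labels outside $U$ are known. For $j\in U$, let $x_j=(1+z_j)/2$. Then $\Delta=\Delta_0+2\langle x,p_U\rangle$, where $\Delta_0=u(J\setminus U)-p(U)$ is known. Compute
\[
v=\mathrm{Fit}\bigl((\tilde\Delta-\Delta_0)/2,\ p_U\bigr).
\]
The vector $x$ has cost at most $1$, so $v$ has cost at most $\Gamma$. Therefore $e=v-x$ satisfies $\|e\|_\infty\le2\Gamma$ and $|\langle e,p_U\rangle|\le2\Gamma\theta$.

Suppose that $e_j\ne0$. The other entries of $-\sign(e_j)e$, padded with zeros, have cost at most $2\Gamma$ for the target $|e_j|p_j$ and the tuple of the other flagged jobs. So $j$ depends on this tuple, has a type, and has copies. Taking $|e_j|$ suitable copies for each such $j$, we obtain sets $X^+$ and $X^-$ with $u(X^\pm)=\pm\langle e,p_U\rangle$. Both values are tiny, so~\eqref{eq:star} gives $\langle e,p_U\rangle=0$. Thus $\Delta=\Delta_0+2\langle v,p_U\rangle$.

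Let $U'\subseteq U$ be the set of jobs that have a type. For $j\in U\setminus U'$, we have $v_j=x_j$, and we give $j$ the label $2v_j-1$. We give every job of $U'$ the label $-1$. The resulting schedule has imbalance $\Delta-2\sum_{j\in U'}v_jp_j$.

Finally, let $X$ be the union of $|v_j|$ copies of $-\sign(v_j)p_j$ for each $j\in U'$. Then $u(X)=-\sum_{j\in U'}v_jp_j$. Moving each job of $X$ to the other machine changes the imbalance by $-2u(X)$, which makes it exactly $\Delta$. This schedule is optimal, and every step takes polynomial time.
\end{proof}

\end{document}
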